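# A simpler proof of the efficiency theory for causal effects transported through mediators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main result of Zhang et al. (2026). That result gives the efficient influence function and the von Mises expansion of an average treatment effect transported through mediators, when population membership depends on the baseline covariates only through a known summary. We first compute the mean of the estimating function exactly, using three conditional expectations, and the remainder bound follows by the Cauchy–Schwarz inequality. We then evaluate the same identity where its remainder is zero, which yields the efficient influence function without differentiating any nuisance function. The identity also covers the collaborative estimator of Zhang et al. We show that the remainder bound stated for that estimator is false, and we prove a corrected bound.

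## 1 Introduction

A treatment may have different effects in two populations because their baseline covariates differ, or because the variables that mediate the effect respond differently to treatment. Transport methods account for these differences when the outcome is measured in only one population. For example, Rudolph and van der Laan (2017) obtained the nonparametric efficient influence function (EIF) of an effect transported through a post-treatment variable. Without mediators, Rudolph et al. (2025) gained precision by reducing the dimension of the covariates. More recently, Zhang et al. (2026) combined the two ideas. Their main result identifies the EIF when a known summary of the covariates explains population membership (their Theorem 1), and bounds the remainder of the associated von Mises expansion (their Theorem 2).

Their proof of the expansion adds and subtracts terms over six successive equalities. It produces six remainder terms, four of which then need a further conditioning argument. The EIF is stated without a separate proof. General theory offers another route, but leaves work to do:

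- The mixed-bias identity of Chernozhukov et al. (2022, Lemma 1) is stated for true weights with finite variance, which the expansion does not assume. Applied term by term, it also gives a product of the treatment-model and outcome-model errors, which must be cancelled to reach the stated bound.
- The projection formula of Chang et al. (2026, Theorem 2) gives the EIF under a conditional independence restriction, once a gradient has been derived by other means.

In this paper, we derive both theorems from one identity, using two observations. First, the four terms of the estimating function should be averaged in pairs. The unwanted terms then cancel within each pair, and three conditional expectations give the exact bias. Second, that bias is zero whenever the selection and treatment probabilities are correct. We may therefore combine the probabilities of a perturbed distribution with the regressions of the unperturbed one. This gives an exact formula for the change in the parameter, from which the pathwise derivative can be read off. We use neither a previously derived influence function nor any lemma of Zhang et al.

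The tools are classical. One of our three conditional expectations is the usual calculation for augmented inverse probability weighting (Robins et al., 1994). Product formulas for the bias of nested regressions appear in Luedtke et al. (2017) and Rotnitzky et al. (2017). The principle that a second-order bias implies pathwise differentiability is reviewed by Kennedy (2024); see also Chen et al. (2026). Our tangent-space step is the standard one (Tsiatis, 2006), and the efficiency gain parallels the one found by Hahn (1998) for the effect on the treated. Our contribution is the shorter argument, together with a correction for the collaborative estimator.

Section 2 describes the model. Section 3 states the identity and its consequences, and Section 4 discusses them. All proofs are in the Appendix.

## 2 Causal model and identification

### 2.1 Preliminaries on transportability under mediation

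An observation is $O=(S,W,A,X,SY)\sim P$. The binary variable $S$ equals $1$ in the source population and $0$ in the target population. The vector $W$ holds the baseline covariates, $A$ is a binary treatment, $X$ collects the mediators and intermediate confounders, and $Y$ is the outcome. Table 1 lists the nuisance parameters, whose arguments we usually omit.

**Table 1: Notation**

| Symbol | Definition |
|---|---|
| $m$ | $E(Y\mid A,W,X,S=1)$ |
| $h(a,W)$ | $E(m\mid A=a,W,S=0)$ |
| $f,\ g$ | $h(1,W)-h(0,W)$ and $h(0,W)$ |
| $h$ | $h(A,W)=Af+g$ |
| $e_A$ | $P(A=1\mid W,S=0)$ |
| $H$ | $A/e_A-(1-A)/(1-e_A)$ |
| $q_S$ | $P(S=1\mid A,W,X)$ |
| $e_S$ | $P(S=1\mid W)$ |
| $t$ | $P(S=0)$ |

The parameter of interest is $\theta=E(f\mid S=0)$. Under the causal assumptions of Zhang et al., it is the average treatment effect in the target population. Our results concern only the observed distribution, and we assume the following throughout.

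**A1 (Positivity).** $0<e_A<1$ and $0<q_S<1$ almost surely.

**A2 (Existence of the expectations).** The functions $m$, $h(0,W)$ and $h(1,W)$ are integrable when $Y$ is replaced by $|Y|$ in their definitions.

Assumption A1 is the condition in Theorem 2 of Zhang et al. It implies $0<e_S<1$, and it allows the true probabilities to come arbitrarily close to $0$ or $1$. Assumption A2 says that the defining integrals converge absolutely, a point they leave implicit.

### 2.2 Known study heterogeneity

Let $V=V(W)$ be a known function of the covariates.

**A3 (Partial study heterogeneity).** $S$ and $W$ are independent given $V$. Equivalently, $e_S$ is a function of $V$.

Put $l=E(f\mid V)$ and $\lambda=E(l\mid S=0)$. Under A3 we have $\lambda=\theta$, because

$$
t\theta=E\{(1-e_S)f\}=E\{(1-e_S)l\}=t\lambda. \tag{1}
$$

We write $\mathcal M$ for the model of all distributions that satisfy A1–A3.

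## 3 Theory for estimation

For $\eta=(m,f,g,e_A,e_S,q_S,t,l)$ and a number $c$, the estimating function of Zhang et al. is

$$
D(O;\eta,c)=\frac{T_1+T_2+T_3+T_4}{t},
$$

where

$$
\begin{aligned}
T_1&=SH\,\frac{1-q_S}{q_S}\,(Y-m), & T_2&=(1-S)H(m-h),\\
T_3&=(1-e_S)(f-l), & T_4&=(1-S)(l-c).
\end{aligned}
$$

We write $D_\lambda=D(O;\eta,\lambda)$.

In an estimate $\hat\eta$, the components $\hat m$ and $\hat q_S$ are functions of $(A,W,X)$, the number $\hat t$ is positive, and the remaining components are functions of $W$. The estimated regressions $\hat m,\hat f,\hat g,\hat l$ are integrable. The estimated probabilities satisfy $\hat e_A,\hat q_S\in(0,1)$ and $\hat e_S\in[0,1]$. The components need not come from a common distribution.

We form $\hat H$, $\hat h=A\hat f+\hat g$ and $\hat T_j$ by substitution. Errors are written $\Delta m=\hat m-m$, and so on. Expectations hold the estimates fixed, and $\|\cdot\|$ is the $L_2(P)$ norm.

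We use the usual definition of the EIF (van der Vaart, 1998, Section 25.3). Zhang et al. do not specify a class of paths. Since $Y$ may be unbounded, we take paths with bounded likelihood ratios; their scores may be unbounded.

**Definition 1 (Efficient influence function).** A *path* through $P$ is a family $P_\epsilon\in\mathcal M$ whose densities $\rho_\epsilon=dP_\epsilon/dP$ lie between two fixed positive constants, and for which $s_\epsilon=(\rho_\epsilon-1)/\epsilon$ converges in $L_2(P)$ to a *score* $s$ as $\epsilon\to0$. A function $\varphi$ is the *EIF* of $\lambda$ if it lies in the closed linear span of the scores and, along every path,

$$
\frac{\lambda(P_\epsilon)-\lambda(P)}{\epsilon}\to E(\varphi s).
$$

### 3.1 Exact bias of the estimating function

Each of the three estimated probabilities contributes one term to the bias:

$$
B_1=\frac{\hat H}{\hat q_S}\,\Delta q_S\,\Delta m,\qquad
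B_2=(1-S)\frac{\Delta e_A}{\hat e_A}\Big(\Delta f+\frac{\Delta g}{1-\hat e_A}\Big),\qquad
B_3=-\Delta e_S\,(\hat f-\hat l).
$$

**Lemma 1 (Exact bias).** *If $D(O;\hat\eta,c)$ and $B_1$ are integrable, then*

$$
E(\hat T_1+\hat T_2+\hat T_3+\hat T_4)=t(\theta-c)+E(B_1+B_2+B_3).
$$

The lemma does not require A3. Its proof is in Appendix A.1.

### 3.2 Efficiency and first-order bias for $\lambda$

The next two statements are Theorems 1 and 2 of Zhang et al., with the remainder and its constants made explicit.

**Theorem 1 (Efficient influence function).** *Assume A3 and that $D_\lambda$ has finite variance. Then $D_\lambda$ is the EIF of $\lambda$ in $\mathcal M$.*

Finite variance is necessary for any function to be an EIF, so this condition costs no generality.

**Theorem 2 (First-order bias for $\lambda$).** *Assume A3. Let $\hat e_S$ and $\hat l$ be functions of $V$, and suppose that $\delta<\hat e_A,\hat q_S<1-\delta$ almost surely for some $\delta>0$. Let $\hat\lambda$ be any number, for example the plug-in estimate $(n\hat t)^{-1}\sum_{i=1}^n(1-S_i)\hat l(V_i)$. Then*

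$$
\hat\lambda-\lambda=-E\{D(O;\hat\eta,\hat\lambda)\}+R_D,
$$

*where the remainder is the following sum of products of errors:*

$$
\hat t\,R_D=E\{B_1+B_2-\Delta e_S(\Delta f-\Delta l)\}+(\hat t-t)(\hat\lambda-\lambda). \tag{2}
$$

*In particular,*

$$
\begin{aligned}
\big|\hat t\,R_D-(\hat t-t)(\hat\lambda-\lambda)\big|\le{}&
\delta^{-2}\|\Delta q_S\|\,\|\Delta m\|
+\delta^{-2}\|\Delta e_A\|\big(\|\Delta f\|+\|\Delta g\|\big)\\
&+\|\Delta e_S\|\big(\|\Delta f\|+\|\Delta l\|\big).
\end{aligned} \tag{3}
$$

The six products in (3) are exactly those in the bound of Zhang et al. The estimating function is centred at $\hat\lambda$, as in the last step of their proof. We prove Theorem 2 in Appendix A.2 and Theorem 1 in Appendix A.3.

Their variance comparison also follows. Let $D_\theta=\{T_1+T_2+(1-S)(f-\theta)\}/t$ be the estimating function of Rudolph and van der Laan (2017).

**Corollary 1 (Efficiency gains).** *Under the conditions of Theorem 1,*

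$$
\operatorname{Var}(D_\theta)-\operatorname{Var}(D_\lambda)=t^{-2}E\{e_S(1-e_S)(f-l)^2\}\ge0.
$$

The proof is in Appendix A.4.

### 3.3 First-order bias for $\tau$

When no summary $V$ is known, Zhang et al. use a collaborative estimator inspired by Benkeser et al. (2020). Put $k=E(f\mid e_S)$ and $\tau=E(k\mid S=0)$. Equation (1) with $V=e_S$ shows that $\tau=\theta$.

Their estimating function $\hat U$ is $D(O;\hat\eta,\hat\tau)$ with two substitutions. An estimate $\hat k$ of $k$ replaces $\hat l$, and an estimate $\hat r_S$ of $r_S=P(S=1\mid m)$ replaces $\hat q_S$. Here $\hat\tau=(n\hat t)^{-1}\sum_i(1-S_i)\hat k(W_i)$, and the remainder is $R_U=\hat\tau-\tau+E\hat U$. Define

$$
k^*=E(f\mid e_S,\hat e_S),\qquad r_S^*=P(S=1\mid m,\hat m),\qquad r_S^\dagger=P(S=1\mid m,\hat m,\hat r_S,\hat H).
$$

**Proposition 1 (First-order bias for $\tau$).** *Suppose that $\delta<\hat e_A,\hat r_S<1-\delta$ almost surely for some $\delta>0$.*

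*(i) The remainder satisfies*

$$
\begin{aligned}
\big|\hat t\,R_U-(\hat t-t)(\hat\tau-\tau)\big|\le{}&
\delta^{-2}\|\hat r_S-r_S^\dagger\|\,\|\Delta m\|
+\delta^{-2}\|\Delta e_A\|\big(\|\Delta f\|+\|\Delta g\|\big)\\
&+\|\Delta e_S\|\big(\|\Delta f\|+\|\Delta k\|+\|k^*-k\|\big).
\end{aligned}
$$

*(ii) If $r_S^\dagger$ is replaced by $r_S^*$, the bound is false for every choice of constants: all its products can vanish while $R_U>0$.*

The version with $r_S^*$ is the bound in Theorem 3 of Zhang et al. Their argument bounds the weight $\hat H$ by a constant and also replaces $S$ by $r_S^*$. That replacement is not valid, because $\hat H$ need not be a function of $(m,\hat m)$. Appendix A.5 proves both parts.

## 4 Discussion

One identity gives the von Mises expansion and the EIF for $\lambda$, with no uniform bound on the true weights. Theorem 2 recovers the original remainder bound, so the rate and robustness conditions that Zhang et al. deduce from it are unchanged.

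The collaborative estimator needs more care. Its weak convergence theorem assumes $R_U=o_P(n^{-1/2})$, and Proposition 1 does not contradict that theorem. However, nuisance errors of order $o_P(n^{-1/4})$ do not guarantee the assumption. In the example of Appendix A.5 with $b=n^{-1/3}$, every nuisance error is at most $n^{-1/3}$, yet $\sqrt n\,R_U\to\infty$.

## References

Benkeser, D., Cai, W., and van der Laan, M. J. (2020). A nonparametric super-efficient estimator of the average treatment effect. *Statistical Science*, 35. arXiv:1901.05056.

Chang, T.-H., Miles, C. H., Shpitser, I., Tchetgen Tchetgen, E. J., and Malinsky, D. (2026). Exploiting independence constraints for efficient estimation of bounds on causal effects in the presence of unmeasured confounding. arXiv:2605.11515.

Chen, Y., Kennedy, E. H., and Balakrishnan, S. (2026). On the equivalence between Neyman orthogonality and pathwise differentiability. arXiv:2603.15817.

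Chernozhukov, V., Newey, W. K., Singh, R., and Syrgkanis, V. (2022). Automatic debiased machine learning for dynamic treatment effects and general nested functionals. arXiv:2203.13887, version of July 2026.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica*, 66, 315–331.

Kennedy, E. H. (2024). Semiparametric doubly robust targeted double machine learning: a review. In *Handbook of Statistical Methods for Precision Medicine*. Chapman and Hall/CRC.

Luedtke, A. R., Sofrygin, O., van der Laan, M. J., and Carone, M. (2017). Sequential double robustness in right-censored longitudinal models. arXiv:1705.02459.

Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89, 846–866.

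Rotnitzky, A., Robins, J. M., and Babino, L. (2017). On the multiply robust estimation of the mean of the g-functional. arXiv:1705.08582.

Rudolph, K. E. and van der Laan, M. J. (2017). Robust estimation of encouragement design intervention effects transported across sites. *Journal of the Royal Statistical Society, Series B*, 79, 1509–1525.

Rudolph, K. E., Williams, N., Stuart, E. A., and Díaz, I. (2025). Improving efficiency in transporting average treatment effects. *Biometrika*. arXiv:2304.00117.

Tsiatis, A. A. (2006). *Semiparametric Theory and Missing Data*. Springer.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Zhang, X., Rudolph, K. E., Pike, J. R., Liu, R., Santacatterina, M., and Díaz, I. (2026). More efficient transportation of causal effects using mediators. arXiv preprint, October 2026.

## A Appendix

### A.1 Exact bias

*Proof of Lemma 1.* Average the first pair of terms given $(A,W,X)$, and the second pair given $W$:

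$$
\begin{aligned}
E(\hat T_1+\hat T_2\mid A,W,X)
&=\hat H\Big\{q_S\frac{1-\hat q_S}{\hat q_S}(m-\hat m)+(1-q_S)(\hat m-\hat h)\Big\}
=B_1+(1-q_S)\hat H(m-\hat h),\\
E(\hat T_3+\hat T_4\mid W)
&=(1-\hat e_S)(\hat f-\hat l)+(1-e_S)(\hat l-c)
=B_3+(1-e_S)(\hat f-c).
\end{aligned}
$$

Apart from $B_1$ and $B_3$, the right sides have total mean $E[(1-S)\{\hat H(m-\hat h)+\hat f-c\}]$. By the definition of $h$,

$$
\begin{aligned}
E\{\hat H(m-\hat h)+\hat f\mid W,S=0\}
&=\hat f-\frac{e_A}{\hat e_A}(\Delta f+\Delta g)+\frac{1-e_A}{1-\hat e_A}\Delta g\\
&=f+\frac{\Delta e_A}{\hat e_A}\Big(\Delta f+\frac{\Delta g}{1-\hat e_A}\Big).
\end{aligned}
$$

That total mean is therefore $E\{(1-S)(f-c)\}+EB_2=t(\theta-c)+EB_2$. ∎

### A.2 von Mises expansion for $\lambda$

*Proof of Theorem 2.* The estimated weights are bounded, so Lemma 1 applies. With $c=\hat\lambda$ and $\theta=\lambda$, it gives

$$
\hat t\,R_D=E(B_1+B_2+B_3)+(\hat t-t)(\hat\lambda-\lambda).
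$$

Under A3, $\Delta e_S$ is a bounded function of $V$, so $E\{\Delta e_S(f-l)\}=0$. Hence $EB_3=-E\{\Delta e_S(\Delta f-\Delta l)\}$, which proves (2). The coefficients $|\hat H|/\hat q_S$, $1/\hat e_A$ and $1/\{\hat e_A(1-\hat e_A)\}$ are at most $\delta^{-2}$, so the Cauchy–Schwarz inequality gives (3). ∎

### A.3 Efficient influence function for $\lambda$

*Proof of Theorem 1.* Take $c=\lambda$, and consider the decreasing $\sigma$-fields

$$
\mathcal G_1=\sigma(S,A,W,X),\qquad \mathcal G_2=\sigma(S,A,W),\qquad \mathcal G_3=\sigma(S,V),\qquad \mathcal G_4\ \text{trivial}.
$$

The terms $T_3$ and $T_4$ are integrable by A2. So are $T_1$ and $T_2$, which have disjoint supports and an integrable sum. The definitions of $m,h,l,\lambda$ give $E(T_j\mid\mathcal G_j)=0$, where the case $j=3$ uses A3. Thus $E(tD_\lambda\mid\mathcal G_j)=\sum_{i>j}T_i$, and it follows that every $T_j$ is in $L_2(P)$.

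*The derivative.* Fix a path, and mark quantities computed under $P_\epsilon$ with the subscript $\epsilon$. Apply Lemma 1 with $P_\epsilon$ as the true distribution. As estimates, use the probabilities of $P_\epsilon$ and the regressions $m,f,g,l$ of $P$. Then $B_1=B_2=B_3=0$, and $\hat T_j=u_jT_j$ with

$$
u_1=\frac{H_\epsilon}{H}\,\frac{(1-q_{S,\epsilon})\,q_S}{(1-q_S)\,q_{S,\epsilon}},\qquad
u_2=\frac{H_\epsilon}{H},\qquad
u_3=\frac{1-e_{S,\epsilon}}{1-e_S},\qquad u_4=1.
$$

By Bayes' rule, each ratio of corresponding probabilities here is a ratio of two conditional means of $\rho_\epsilon$. The $u_j$ are therefore uniformly bounded, which gives the integrability required by the lemma, and they tend to $1$ in probability. Each $u_j$ is also $\mathcal G_j$-measurable; for $j=3$, this is because both distributions satisfy A3. Hence $E(u_jT_j)=0$, and the lemma together with (1) gives

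$$
t_\epsilon\,\frac{\lambda_\epsilon-\lambda}{\epsilon}
=\frac1\epsilon\sum_{j=1}^4E(\rho_\epsilon u_jT_j)
=\sum_{j=1}^4E(s_\epsilon u_jT_j).
$$

By dominated convergence, $u_jT_j\to T_j$ in $L_2(P)$. Since $s_\epsilon\to s$ in $L_2(P)$ and $t_\epsilon\to t$, we obtain $(\lambda_\epsilon-\lambda)/\epsilon\to E(D_\lambda s)$.

*The span of the scores.* Let $s$ be bounded with mean zero. For small $\epsilon$, the density $1+\epsilon s$ changes every conditional distribution by a factor bounded away from zero and infinity, so it preserves A1 and A2. It also preserves A3 in each of the following cases:

1. If $E(s\mid S,W)=0$, the distribution of $(S,W)$ is unchanged.
2. If $s$ is a function of $W$, the distribution of $S$ given $W$ is unchanged.
3. If $s$ is a function of $(S,V)$, the distribution of $W$ given $(S,V)$ is unchanged.

All such functions are therefore scores. Apart from boundedness, $T_1+T_2$, $T_3$ and $T_4$ are of types 1, 2 and 3, respectively. Truncating and then recentring, conditionally on $(S,W)$ for type 1, shows that each is an $L_2(P)$ limit of scores. Hence $D_\lambda$ lies in the closed linear span of the scores. ∎

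### A.4 Efficiency gains for $\lambda$

*Proof of Corollary 1.* Subtraction gives $t(D_\lambda-D_\theta)=N$, where $N=(S-e_S)(f-l)$. Conditioning on $W$ gives $EN^2=E\{e_S(1-e_S)(f-l)^2\}$. If this is infinite, so is $\operatorname{Var}(D_\theta)$.

Otherwise, note that $N$ is a function of $(S,W)$ with $E(N\mid W)=E(N\mid S,V)=0$. It is therefore orthogonal to $T_1+T_2$, to $T_3$ and to $T_4$. Thus $\operatorname{Var}(D_\theta)=\operatorname{Var}(D_\lambda)+EN^2/t^2$. ∎

### A.5 von Mises expansion for $\tau$

*Proof of Proposition 1.* (i) Lemma 1 with $\hat q_S=\hat r_S$, $\hat l=\hat k$ and $c=\hat\tau$ gives

$$
\hat t\,R_U=E(B_1+B_2+B_3)+(\hat t-t)(\hat\tau-\tau).
$$

Condition $B_1$ on $(m,\hat m,\hat r_S,\hat H)$ and $B_3$ on $(e_S,\hat e_S)$. This yields

$$
EB_1=E\Big\{\frac{\hat H}{\hat r_S}(\hat r_S-r_S^\dagger)\Delta m\Big\},\qquad
EB_3=-E\{\Delta e_S(\Delta f-\Delta k+k^*-k)\}.
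$$

The bound follows from the Cauchy–Schwarz inequality, as in Appendix A.2.

(ii) Let $(W,X,Y)$ be independent of $(S,A)$, with $Y$ bounded, and let

$$
P(S=1)=\tfrac12,\qquad P(A=1\mid S=0)=\tfrac12,\qquad P(A=1\mid S=1)=\tfrac34.
$$

Then $e_A=e_S=r_S=t=1/2$ and $q_S\in\{1/3,3/5\}$. Also $f=k=k^*=0$, $\tau=0$ and $H=2(2A-1)$.

Fix $b>0$. Set $\hat m=m-b$ and $\hat g=g-b$, and give every other estimate its true value. These are the nuisance parameters of the distribution obtained by replacing $Y$ with $Y-b$. We have $\hat r_S=r_S^*=1/2$, $\Delta e_A=\Delta e_S=0$ and $\hat\tau=\tau$. Every product in the bound with $r_S^*$ therefore vanishes.

On the other hand, $\hat T_1=SH(Y-m+b)$, the term $\hat T_2=T_2$ has mean zero, and $\hat T_3=\hat T_4=0$. Since $E(SH)=1/2$,

$$
R_U=E\hat U=2b\,E(SH)=b>0.
$$

∎
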